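# A short proof of the minimax rates for testing the density support

Claude

*Autonomous unpublished manuscript*

Gayraud (2001) gave the minimax rates for testing whether the support of a uniform sample is a given boundary fragment $G_0$ of Hölder smoothness $\gamma\ge1$. The alternatives are separated from $G_0$ in Hausdorff distance, by an integral functional, or in the measure of the symmetric difference. We give an elementary, self-contained proof of all three rates in every dimension. The upper bounds hold for every $G_0$ in the class and every bounded weight in the functional. They are attained by two tests that replace the original plug-in tests and need no estimator of the support. The lower bounds follow from one second-moment inequality. They assume that the edge of $G_0$ has a smaller Hölder constant than the class allows and, for functionals, that the weight has one sign and is bounded away from zero near some point of that edge. The original statements omit these two conditions, and we show that neither can be dropped.

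*Keywords:* boundary fragment; minimax rate of testing; nonparametric hypothesis testing; sample splitting

## 1. Introduction

Let $X_1,\dots,X_n$ be independent points drawn uniformly from an unknown set $G\subset[0,1]^N$, $N\ge2$. Put $d=N-1$ and write $X_i=(Y_i,T_i)\in[0,1]^d\times[0,1]$. We use $|A|$ for the Lebesgue measure of a set and $\|\cdot\|$ for the Euclidean norm.

Fix $\gamma\ge1$ and let $k=\lceil\gamma\rceil-1$. The class $\Sigma(\gamma,L)$ consists of the $C^k$ functions $g$ on $[0,1]^d$ whose Taylor polynomials $p_y^g$ of order $k$ satisfy
$$|g(z)-p_y^g(z)|\le L\|z-y\|^\gamma\qquad\text{for all }y,z\in[0,1]^d.$$
Given $L_1>0$ and $0<b_1<1/2$, the support is assumed to lie in the class $\mathscr G$ of *boundary fragments*
$$G=\{(y,t):y\in[0,1]^d,\ 0\le t\le g(y)\},\qquad g\in\Sigma(\gamma,L_1),\quad b_1<g<1-b_1.$$
The function $g$ is the *edge* of $G$.

The null hypothesis is $G=G_0$, where $G_0\in\mathscr G$ is known and has edge $g_0$. Let $d_\infty$ be the Hausdorff distance, let $d_1(G,G')=|G\triangle G'|$, and let $S(G)=\int_G\varphi$ for a known integrable function $\varphi$. The three alternatives are
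$$\begin{aligned}
\Lambda_1(\rho)&=\{G\in\mathscr G:d_\infty(G,G_0)\ge\rho\},\\
\Lambda_2(\rho)&=\{G\in\mathscr G:|S(G)-S(G_0)|\ge\rho\},\\
\Lambda_3(\rho)&=\{G\in\mathscr G:d_1(G,G_0)\ge\rho\}.
\end{aligned}$$

Write $P_G$ for the law of the sample, and $P_0$, $E_0$ for probability and expectation under $G_0$. A test $\Delta$ is a measurable $\{0,1\}$-valued function of the sample, the value $1$ meaning rejection. Its total error against $\Lambda$ is
$$R_n(\Delta,\Lambda)=P_0(\Delta=1)+\sup_{G\in\Lambda}P_G(\Delta=0),$$
with $\sup\emptyset=0$. For $\beta\in(0,1)$, a sequence $\psi_n$ is the *minimax rate of testing* if there are constants $b,b'>0$ and tests $\Delta_n$ such that
$$\liminf_{n\to\infty}\inf_\Delta R_n(\Delta,\Lambda(b\psi_n))\ge\beta,\qquad
\limsup_{n\to\infty}R_n(\Delta_n,\Lambda(b'\psi_n))\le\beta.\tag{1.1}$$

The rates for these three problems are due to Gayraud (2001), where the upper bounds are deduced from estimation theory. That proof uses the piecewise polynomial edge estimator of Korostelev and Tsybakov (1993), its deviation bound and their volume estimator. It also uses an inner estimator of the support and the risk bounds for functionals from Gayraud (1997), with the sample split into three or six parts. The lower bounds take two separate likelihood computations, one of which counts overlaps by Stirling's formula.

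Several later papers treat neighbouring problems. In Poisson and regression models with $d=1$ and $\gamma\le1$, Reiß and Selk (2017) enclose the boundary using blockwise extremes plus a margin, and count the points within this envelope. Reiß and Wahl (2019) obtain $L^p$ testing rates in the same Poisson model by martingale methods. They point out in their Remark 2.13 that their envelope may fail for $\gamma>1$. Arias-Castro, Pateiro-López and Rodríguez-Casal (2016) estimate the volume of a set satisfying a rolling condition from a hull of one half of the sample and a binomial count on the other. Their lower bound is a second-moment computation with a hypergeometric overlap.

We borrow the envelope and the binomial count from these works. We also use the fact that a polynomial stays comparable to its maximum on some cell of a fixed subdivision. Arguments of this kind are used to analyse boundary estimators by Jirak, Meister and Reiß (2014, Theorem 3.1) and Selk, Tillier and Marigliano (2020, Lemma 6.2). Our lower bounds apply the usual mixture method (Ingster 1993) to bumps like those of Gayraud (2001). We place one bump in each block, as in the independent blocks prior for sparse means (Johnstone 2019), which makes the overlap exactly binomial.

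The main simplification is that no estimator is needed. If $|G\setminus G_0|$ is much larger than $1/n$, some observation is likely to fall outside $G_0$. Otherwise $g_0-g$ is controlled on both sides: its negative part by this small volume, and its positive part by the gaps between the sample and the graph of $g_0$. This gives a deterministic envelope for $|g_0-g|$ for every $\gamma$ and $d$ (Lemma 5.1). The upper bounds then need only a union bound and the inequalities of Markov and Chebyshev.

Section 2 defines the tests and Section 3 states the theorems. Section 4 shows why the lower bounds need conditions on $g_0$ and $\varphi$. Section 5 contains the proofs, which use no result from the papers above.

## 2. Definition of the test statistics

The polynomials $\pi$ of degree at most $k$ in $d$ variables form a finite-dimensional space. Hence there is $\kappa=\kappa(k,d)>0$ such that all of them satisfy
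$$\max_{[0,1]^d}\|\nabla\pi\|\le\kappa\max_{[0,1]^d}|\pi|.$$
Set $m=\lceil2\kappa\sqrt d\,\rceil$ and $C_0=6L_1d^{\gamma/2}$.

Given $\delta\in(0,1]$, divide $[0,1]^d$ into closed *cubes* $Q$ of side $1/\lceil1/\delta\rceil$, and divide each cube into $m^d$ equal closed cubic *cells* $I$. The common volume $v$ of the cells satisfies
$$1/v\le(2m)^d\delta^{-d}.\tag{2.1}$$
Let $n\ge2$ and $\nu=\lfloor n/2\rfloor$, so that $\nu\ge n/3$. The *gap* over a cell $I$ is
$$Z_I=\min\{g_0(Y_i)-T_i:\ i\le\nu,\ Y_i\in I,\ X_i\in G_0\},$$
with $Z_I=1$ if there is no such observation.

### 2.1. Test for the Hausdorff distance

Take $\delta=(\log n/n)^{1/(\gamma+d)}$. The test $\Delta_n^{\infty}$ rejects if
$$\text{some }X_i\notin G_0\qquad\text{or}\qquad\max_IZ_I>\frac{\log n}{b_1\nu v}.$$

### 2.2. Test for functionals and for the $d_1$-distance

Take $\delta=n^{-1/(\gamma+d)}$ and $\alpha=\beta/3$. The first half of the sample determines a layer $A$ under the graph of $g_0$:
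$$U_Q=2\max_{I\subset Q}Z_I+\frac2{\alpha nv}+C_0\delta^\gamma,\qquad
A=\bigcup_Q\{(y,t)\in G_0:y\in Q,\ g_0(y)-t\le U_Q\}.$$
We compare the null probability of $A$ with its frequency in the second half:
$$p=\frac{|A|}{|G_0|},\qquad\hat p=\frac1\nu\sum_{i=\nu+1}^{2\nu}\mathbf 1\{X_i\in A\}.$$
Set
$$C_1=\frac1{b_1}\Big[\Big(\frac{6m^d}{b_1}+\frac2\alpha\Big)(2m)^d+C_0\Big],\qquad
\varepsilon=\frac{C_1\delta^\gamma}{\alpha},\qquad
\tau=\Big(\frac{\varepsilon}{\alpha\nu}\Big)^{1/2}.$$
The test $\Delta_n^{1}$ rejects if
$$\text{some }X_i\notin G_0,\qquad\text{or}\qquad p>\varepsilon,\qquad\text{or}\qquad\hat p<p-\tau.$$

## 3. Main results

The following conditions are used only in the lower bounds.

**(A)** $g_0\in\Sigma(\gamma,L_0)$ for some $L_0<L_1$.

**(B)** Either $\varphi$ or $-\varphi$ exceeds a positive constant on a box in $[0,1]^N$ whose interior meets the graph of $g_0$.

Every continuous positive $\varphi$ satisfies (B).

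**Theorem 3.1.** *Let $\psi_n=(\log n/n)^{\gamma/(\gamma+d)}$.*

*(i) Under (A), there is $b>0$ such that*
$$\liminf_{n\to\infty}\inf_\Delta R_n(\Delta,\Lambda_1(b\psi_n))\ge1.\tag{3.1}$$

*(ii) For every $G_0\in\mathscr G$, there is $b'>0$ such that*
$$\lim_{n\to\infty}R_n(\Delta_n^\infty,\Lambda_1(b'\psi_n))=0.\tag{3.2}$$

**Theorem 3.2.** *Let $\psi_n=n^{-(\gamma+d/2)/(\gamma+d)}$ and $\beta\in(0,1)$.*

*(i) Under (A) and (B), there is $b>0$ such that*
$$\liminf_{n\to\infty}\inf_\Delta R_n(\Delta,\Lambda_2(b\psi_n))\ge\beta.\tag{3.3}$$

*(ii) For every $G_0\in\mathscr G$ and every bounded measurable $\varphi$, there is $b'>0$ such that*
$$\limsup_{n\to\infty}R_n(\Delta_n^1,\Lambda_2(b'\psi_n))\le\beta.\tag{3.4}$$

**Theorem 3.3.** *Let $\psi_n=n^{-(\gamma+d/2)/(\gamma+d)}$ and $\beta\in(0,1)$.*

*(i) Under (A), there is $b>0$ such that*
$$\liminf_{n\to\infty}\inf_\Delta R_n(\Delta,\Lambda_3(b\psi_n))\ge\beta.\tag{3.5}$$

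*(ii) For every $G_0\in\mathscr G$, there is $b'>0$ such that*
$$\limsup_{n\to\infty}R_n(\Delta_n^1,\Lambda_3(b'\psi_n))\le\beta.\tag{3.6}$$

*Remark 3.1.* The numbering matches Gayraud (2001). There, (3.3) and (3.5) are stated only for $\beta$ below some $\beta^*<1$, and (3.4) only for continuous $\varphi$. The upper bounds there are stated for plug-in tests. We prove the same bounds for the tests of Section 2, which is what (1.1) requires, and make no claim about the plug-in statistics.

*Remark 3.2.* The original statements do not include (A). In place of (B) they bound $|\varphi|$ from below on a box that need not meet the graph, $\varphi$ being assumed positive throughout. The original proofs take for granted that the perturbed sets belong to the alternative. We use (A) and (B) only to verify that inclusion.

## 4. Additional remarks

The two examples below show that the lower bounds become false if either condition is omitted. They are not used in Section 5.

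### 4.1. The condition on the null edge

Take $d=\gamma=1$, $L_1<1-2b_1$ and $g_0(y)=\frac12+L_1(y-\frac12)$. For every $G\in\mathscr G$, the function $f=g_0-g$ is non-decreasing and $2L_1$-Lipschitz. So if $f(1-u)\ge h>0$, then $G_0\setminus G$ contains the set
$$B(u,h)=\{(y,t):1-u\le y\le1,\ 0\le g_0(y)-t<h\},$$
which has area $uh$. Fix any $b>0$ and let $n$ be large.

Suppose that $d_\infty(G,G_0)\ge\rho=b(\log n/n)^{1/2}$. Then $f(0)\le-\rho$ or $f(1)\ge\rho$. In the first case $|G\setminus G_0|\ge\rho^2/(8L_1)$. In the second, $G_0\setminus G$ contains $B(\rho/(4L_1),\rho/2)$.

Suppose instead that $d_1(G,G_0)\ge\rho=bn^{-3/4}$, and put $j_n=\lceil\log_2n\rceil$. Either $|G\setminus G_0|\ge\rho/2$, or
$$\frac\rho2\le\int_0^1f_+\le\sum_{j=1}^{j_n}2^{-j}f_+(1-2^{-j})+\frac1n.$$
In the latter case $G_0\setminus G$ contains one of the $j_n$ sets $B(2^{-j},2^j\rho/(4j_n))$.

In each problem, reject if an observation lies outside $G_0$, or if one of the listed sets is contained in $G_0$ and holds no observation. All the areas above are at least $c\log n/n$ for some $c>0$, so the total error is at most $(j_n+1)n^{-c}\to0$. Thus (3.1) and (3.5) fail for every $b$. By (5.6) below, so does (3.3) for bounded $\varphi$.

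### 4.2. The condition on the weight

Take $g_0\equiv\frac12$, with $\varphi(y,t)=|t-\frac12|$ for $t\ne\frac12$ and $\varphi(y,\frac12)=1$. This weight is bounded and positive, and it is bounded away from zero on every closed box that avoids the graph. With $f=g_0-g$,
$$|S(G)-S(G_0)|\le d_1(G,G_0)\max|f|.$$
By (5.1) below, $\max|f|\le2d_1(G,G_0)/v+C_0\delta^\gamma$ for every $\delta\in(0,1]$. Hence $\max|f|\to0$ uniformly as $d_1(G,G_0)\to0$. For any $b,b'>0$ we therefore have $\Lambda_2(b\psi_n)\subset\Lambda_3(b'\psi_n)$ for large $n$. Since $\beta$ in (3.6) is arbitrary, the left side of (3.3) is zero for every $b$.

## 5. Proofs

### 5.1. Preliminaries

#### 5.1.1. The envelope

**Lemma 5.1.** *Let $G\in\mathscr G$ have edge $g$, and put $f=g_0-g$. For every cube $Q$,*
$$\max_Q|f|\le2\max_{I\subset Q}\min_I|f|+C_0\delta^\gamma.\tag{5.1}$$
*If all observations lie in $G$, as they do $P_G$-almost surely, then*
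$$\max_Q|f|\le2\max_{I\subset Q}Z_I+\frac{2|G\setminus G_0|}{v}+C_0\delta^\gamma.\tag{5.2}$$

*Proof.* Let $\pi$ be the Taylor polynomial of order $k$ of $f$ at a point of $Q$. Since $f\in\Sigma(\gamma,2L_1)$, we have $|f-\pi|\le C_0\delta^\gamma/3$ on $Q$. By rescaling the inequality that defines $\kappa$, the oscillation of $\pi$ on any cell of $Q$ is at most $(\kappa\sqrt d/m)\max_Q|\pi|\le\frac12\max_Q|\pi|$. Take a cell $I\subset Q$ in which $|\pi|$ attains its maximum over $Q$. Then
$$\max_Q|f|\le2\min_I|\pi|+\tfrac13C_0\delta^\gamma\le2\min_I|f|+C_0\delta^\gamma,$$
which gives (5.1).

For (5.2), it suffices to show that $\min_I|f|\le Z_I+|G\setminus G_0|/v$ for each cell $I$. This is clear if $f$ has a zero in $I$. If $f<0$ on $I$, then $v\min_I|f|\le\int_I|f|\le|G\setminus G_0|$. If $f>0$ on $I$, then either $Z_I=1\ge f$, or $Z_I=g_0(Y_i)-T_i\ge f(Y_i)$ for some $Y_i\in I$. ∎

We also need two probabilities of empty regions. Since $|G|\le1$, a subset $B$ of $G$ is missed by $j$ given observations with $P_G$-probability at most $e^{-j|B|}$. Hence
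$$P_G(\text{all }X_i\in G_0)\le e^{-n|G\setminus G_0|},\tag{5.3}$$
$$P_0(Z_I>s)\le e^{-b_1\nu vs}\qquad(s\ge0).\tag{5.4}$$
For (5.4), the event is impossible when $s\ge1$. When $s<1$, it forces $X_1,\dots,X_\nu$ to miss $\{(y,t):y\in I,\ 0\le g_0(y)-t\le b_1s\}$, a subset of $G_0$ of volume $b_1vs$.

#### 5.1.2. The mixture

**Lemma 5.2.** *Let $B_{ij}$, $1\le i\le K$, $1\le j\le J$, be disjoint subsets of $G_0$, each of volume $a|G_0|$, with $Ka\le1/2$. For $\omega\in\{1,\dots,J\}^K$ put $G_\omega=G_0\setminus\bigcup_iB_{i\omega_i}$. Then every test $\Delta$ satisfies*
$$P_0(\Delta=1)+\max_\omega P_{G_\omega}(\Delta=0)\ge1-\big[\exp(Ke^{4na}/J)-1\big]^{1/2}.\tag{5.5}$$

*Proof.* The likelihood ratio of $P_{G_\omega}$ with respect to $P_0$ is $\zeta_\omega=(1-Ka)^{-n}\mathbf 1\{\text{all }X_i\in G_\omega\}$. Let $\zeta$ be its average over $\omega$, so that $E_0\zeta=1$. The left side of (5.5) is at least
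$$E_0[\Delta+(1-\Delta)\zeta]\ge1-E_0|\zeta-1|\ge1-(E_0\zeta^2-1)^{1/2}.$$
If $\omega$ and $\omega'$ agree in exactly $V$ coordinates, then
$$E_0[\zeta_\omega\zeta_{\omega'}]=\Big(\frac{1-2Ka+Va}{(1-Ka)^2}\Big)^n\le(1+4Va)^n\le e^{4naV}.$$
For independent uniform $\omega$ and $\omega'$, the variable $V$ is binomial with parameters $K$ and $1/J$. Therefore $E_0\zeta^2\le(1+e^{4na}/J)^K\le\exp(Ke^{4na}/J)$. ∎

Assume (A). We apply the lemma to the following sets. Let $\eta\ge0$ be a non-zero smooth function with compact support in $(0,1)^d$, and put $\bar\eta=\int\eta$. Take $KJ$ cubes $u_{ij}+[0,r]^d\subset[0,1]^d$ with disjoint interiors, and set
$$\eta_{ij}(y)=r^\gamma\eta\Big(\frac{y-u_{ij}}r\Big),\qquad B_{ij}=\{(y,t):g_0(y)-\eta_{ij}(y)<t\le g_0(y)\}.$$
Then $a=r^{\gamma+d}\bar\eta/|G_0|$, and $G_\omega$ has edge $g_\omega=g_0-f_\omega$, where $f_\omega=\sum_i\eta_{i\omega_i}$. For small $r$ we have $b_1<g_\omega<1-b_1$, because $\min g_0>b_1$, and $Ka\le1/2$, because $Kr^d\le1$.

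To check smoothness, let $c$ bound all partial derivatives of $\eta$ of order at most $k+1$. The bumps have disjoint supports, so the derivatives of $f_\omega$ of order $j\le k+1$ are bounded by $cr^{\gamma-j}$. As $0<\gamma-k\le1$, each derivative of order $k$ changes between $y$ and $z$ by at most
$$cr^{\gamma-k}\min\{2,\sqrt d\,\|z-y\|/r\}\le2\sqrt d\,c\,\|z-y\|^{\gamma-k}.$$
Taylor's formula gives $f_\omega\in\Sigma(\gamma,Cc)$ with $C=C(\gamma,d)$. Multiply $\eta$ by a constant, once and for all, so that $Cc\le L_1-L_0$. Then every $G_\omega$ lies in $\mathscr G$ for small $r$.

### 5.2. Proof of Theorem 3.1

Here $\delta=(\log n/n)^{1/(\gamma+d)}$ and $\psi_n=\delta^\gamma$.

#### 5.2.1. Proof of (3.1)

Take $r=\theta\delta$, $K=1$ and $J=\lfloor1/r\rfloor^d$. Then $e^{4na}=n^{\sigma}$ with $\sigma=4\theta^{\gamma+d}\bar\eta/|G_0|$. Choose $\theta>0$ so that $\sigma<d/(\gamma+d)$. Then $e^{4na}/J\to0$, and the right side of (5.5) tends to $1$.

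Since $\gamma\ge1$, the edges $g_\omega$ have a common Lipschitz constant $H$ independent of $n$. Let $y$ maximize $f_\omega$. Every $(z,t)\in G_\omega$ satisfies $t\le g_\omega(y)+H\|z-y\|$, so
$$r^\gamma\max\eta=g_0(y)-g_\omega(y)\le(1+H)\,\|(y,g_0(y))-(z,t)\|.$$
Thus $G_\omega\in\Lambda_1(b\psi_n)$ with $b=\theta^\gamma\max\eta/(1+H)$. ∎

#### 5.2.2. Proof of (3.2)

By (2.1), $\log n/(nv)\le(2m)^d\psi_n$. There are $1/v$ cells, so (5.4) gives $P_0(\Delta_n^\infty=1)\le1/(nv)\to0$.

Let $G\in\Lambda_1(b'\psi_n)$, where $b'>(6/b_1+2)(2m)^d+C_0$. If $|G\setminus G_0|\ge\log n/n$, the test accepts with probability at most $1/n$, by (5.3). Otherwise it almost surely rejects, since acceptance and (5.2) would give
$$d_\infty(G,G_0)\le\max|g_0-g|\le\frac{2\log n}{b_1\nu v}+\frac{2\log n}{nv}+C_0\psi_n<b'\psi_n.\qquad∎$$

### 5.3. Proof of Theorems 3.2 and 3.3

Here $\delta=n^{-1/(\gamma+d)}$ and $\psi_n=(\delta^\gamma/n)^{1/2}=\delta^{-d/2}/n$. Because
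$$|S(G)-S(G_0)|\le d_1(G,G_0)\sup|\varphi|,\tag{5.6}$$
(3.4) follows from (3.6), and (3.5) follows from (3.3) with $\varphi\equiv1$.

#### 5.3.1. Proof of (3.3)

Replace $\varphi$ by $-\varphi$ if necessary. By (B) and the continuity of $g_0$, there are a cube $W\subset[0,1]^d$ of side $w>0$ and constants $c_\varphi,s_0>0$ such that $\varphi(y,t)\ge c_\varphi$ whenever $y\in W$ and $0\le g_0(y)-t\le s_0$. Take
$$r=\delta,\qquad J=\big\lfloor\lfloor w/r\rfloor^{d/2}\big\rfloor,\qquad K=\lfloor\theta J\rfloor,\qquad0<\theta<1.$$
Since $KJ\le\lfloor w/r\rfloor^d$, all the bumps can be placed in $W$. Now $na=\bar\eta/|G_0|$ is constant and $K/J\le\theta$. So we can fix $\theta$, independently of $n$, such that the right side of (5.5) is at least $\beta$.

For large $n$ we have $\varphi\ge c_\varphi$ on every $B_{ij}$, and hence
$$S(G_0)-S(G_\omega)\ge c_\varphi K\bar\eta/n\sim c_\varphi\theta w^{d/2}\bar\eta\,\psi_n.$$
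Thus all the $G_\omega$ eventually lie in $\Lambda_2(b\psi_n)$ with $b=c_\varphi\theta w^{d/2}\bar\eta/2$. ∎

#### 5.3.2. Proof of (3.6)

Under $P_G$ and given $X_1,\dots,X_\nu$, the count $\nu\hat p$ is binomial with parameters $\nu$ and $q=|A\cap G|/|G|$. Whenever $q\le\varepsilon$, Chebyshev's inequality gives
$$P_G(|\hat p-q|\ge\tau\mid X_1,\dots,X_\nu)\le\frac{\varepsilon}{\nu\tau^2}=\alpha.\tag{5.7}$$

*Error of the first kind.* By (5.4), $E_0Z_I\le3/(b_1nv)$, and by (2.1), $1/(nv)\le(2m)^d\delta^\gamma$. Bounding the maximum in $U_Q$ by the sum of its $m^d$ terms, we obtain
$$E_0p\le\frac1{b_1}\sum_Q|Q|\,E_0U_Q\le C_1\delta^\gamma=\alpha\varepsilon.$$
Markov's inequality gives $P_0(p>\varepsilon)\le\alpha$. Under the null hypothesis all observations lie in $G_0$ and $q=p$. With (5.7), this yields $P_0(\Delta_n^1=1)\le2\alpha$.

*Error of the second kind.* Put $b'=(4\sqrt{3C_1}+1)/\alpha$. Since $\tau\le\sqrt{3C_1}\,\psi_n/\alpha$ and $\psi_n\ge1/n$, we have $b'\psi_n\ge4\tau+1/(\alpha n)$. Let $n$ be so large that $\varepsilon\le1/2$, and let $G\in\Lambda_3(b'\psi_n)$.

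If $|G\setminus G_0|\ge1/(\alpha n)$, then by (5.3) the test accepts with probability at most $e^{-1/\alpha}\le\alpha$.

Otherwise $h=|G_0\setminus G|\ge4\tau$. Moreover, (5.2) gives $g_0-g\le U_Q$ on each cube $Q$, so that $G_0\setminus G\subset A$ almost surely. Condition on $X_1,\dots,X_\nu$. If $p>\varepsilon$, the test rejects. If $p\le\varepsilon$, then
$$q=\frac{|A|-h}{|G|}\le\frac{|A|-h}{|G_0|-h}=p-\frac{(1-p)h}{|G_0|-h}\le p-\frac h2\le p-2\tau.$$
Acceptance then requires $\hat p\ge p-\tau\ge q+\tau$, which has conditional probability at most $\alpha$ by (5.7).

The total error is therefore at most $3\alpha=\beta$. ∎
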